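# The strongest convex penalization of optimal-control problems for gradient flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic tracking problems for gradient flows of semiconvex potentials, with the state equation penalized by a time-weighted Brezis–Ekeland–Nayroles functional. There is a largest weight for which the penalized problem is always convex. Its value is the infimum of the exact optimal values over all dilations of the potential, and it lies within an explicit sharp factor $\kappa$ of the true optimum. In the basic case $\kappa=1+\tanh^2(T/2)$. For flows in polyhedra, $\kappa$ is the exact threshold between polynomial-time approximability and NP-hardness.

## 1. Introduction

This note deals with the optimal control problem

$$m:=\inf\{F(u,y)\ :\ u\in U,\ \ y'+\lambda y+\partial\phi(y)\ni u,\ \ y(0)=y_0\}.\tag{1.1}$$

The state $y$ and the control $u$ take values in a Hilbert space, $\phi$ is convex, $\lambda\in\mathbb R$, and

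$$F(u,y)=\frac12\int_0^T\big(\beta\|y-y_d\|^2+\|u-u_d\|^2\big)\,dt+\frac\mu2\|y(T)-y_T\|^2 .$$

The setting covers distributed control of parabolic obstacle problems and of the $p$-Laplace, total-variation, and Allen–Cahn flows. The problem is in general nonconvex. Indeed, Christof & Hafemeyer [9] show that for any nonaffine, weakly continuous control-to-state map some targets admit several minimizers.

Portinale & Stefanelli [17] replace the state equation by the penalty $\varepsilon^{-1}G_{\rm BEN}$, where $G_{\rm BEN}$ is the functional of Brezis & Ekeland [6] and Nayroles [16]. They prove $\Gamma$-convergence as $\varepsilon\to0$ and observe that the penalized functional is separately convex in $u$ and $y$. Their functional corresponds to $\lambda=0$ and $\omega\equiv1/\varepsilon$ in

$$E_\omega(u,y):=F(u,y)+\int_0^T\omega(t)\,g(y,u-y'-\lambda y)\,dt,\qquad g(y,\xi):=\phi(y)+\phi^*(\xi)-(\xi,y).\tag{1.2}$$

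We ask what happens if one increases the penalty only as long as the problem stays *jointly* convex. What does the last convex problem compute, how far is it from (1.1), and can any other tractable method do better?

The answers involve the solutions of two scalar Riccati equations,

$$\sigma'=1-2\lambda\sigma-\beta\sigma^2,\quad\sigma(0)=0,\qquad\qquad-p'=\beta-2\lambda p-p^2,\quad p(T)=\mu,\tag{1.3}$$

and the number

$$\kappa:=1+\max_{[0,T]}\sigma p .$$

- The largest weight which makes $E_\omega$ convex for all data is $\omega_*=1/\sigma$ (Lemma 2.1). We call $m_*$ the corresponding infimum.
- The value $m_*$ equals the infimum of the *unpenalized* optimal values over all dilations of $\phi$ to a larger space (Theorem 3.1).
- Without control constraints, $m_*\le m\le\kappa m_*$, and $\kappa$ is sharp. The upper bound is realized by a linear feedback which does not depend on $\phi$ (Theorem 4.1).
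- Every gap between $m_*$ and $m$ gives rise to an NP-hard problem with the same gap (Theorem 5.3). For indicator functions of polyhedra, distinguishing $m\le a$ from $m\ge b$ takes polynomial time if $b>\kappa a$ and is NP-hard if $b<\kappa a$ (Theorem 5.4).

For $\lambda=\mu=0$ and $\beta=1$ one finds

$$\omega_*(t)=\coth t,\qquad\kappa=1+\tanh^2(T/2).$$

Let us comment on earlier work. Ahmad Ali, Deckelnick, & Hinze [1] give a sufficient condition for global optimality in the control of the elliptic obstacle problem. Leyffer & Manns [15] derive convex lower bounds for bilinear PDE constraints from McCormick envelopes. Antil, Kaltenbach, & Kirk [2] use $G_{\rm BEN}$ for a posteriori error identities. Closest to Theorem 4.1 is the inequality of Carlier [8], see also [10, 21], which bounds the distance from a maximal monotone graph by a gap function. Applied to $d/dt+\partial\phi$, it yields the factor $2$ in the special case above. We are not aware of earlier results on the optimal weight, on the meaning of $m_*$, or on an approximability threshold for (1.1).

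Several tools are borrowed. Time weights appear in the Brezis–Ekeland–Nayroles principle in Ghoussoub & McCann [11], and completing squares by Riccati inequalities is classical, see Willems [20]. The constant $\kappa$ has the same form as the optimal robustness level of Glover & McFarlane [12] for linear systems. Competitive ratios of linear controllers are studied by Goel & Hassibi [13]. The idea of turning the gap of a relaxation into a hardness result comes from combinatorial optimization, notably Raghavendra [18]. Here it requires no conjecture other than $\mathrm P\ne\mathrm{NP}$.

Section 2 fixes the setting and identifies the convex weights. Dilations are treated in Section 3, the sharp estimate in Section 4, and complexity in Section 5.

## 2. Setup

Throughout, $T>0$, $\lambda\in\mathbb R$, and $\beta,\mu\ge0$ with $\beta+\mu>0$ are fixed. By *data* we mean:

- a real separable Hilbert space $H$;
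- a proper, convex, lower semicontinuous $\phi:H\to(-\infty,\infty]$ and a point $y_0\in D(\phi)$;
- a nonempty convex set $U\subset L^2(0,T;H)$;
- targets $y_d,u_d\in L^2(0,T;H)$ and $y_T\in H$.

We write $I_C$ for the indicator function of a set $C$ and $c$ for generic constants. The functionals (1.2) are defined on

$$X:=U\times\{y\in H^1(0,T;H)\ :\ y(0)=y_0\}.$$

All optimal values are infima, and no compactness is assumed.

The state equation has a unique solution $S(u)\in H^1(0,T;H)$. The same holds after adding a linear feedback with bounded gain. Both facts follow from [5, Thm. 3.6] by a contraction argument.

Recall that $g\ge0$, with equality exactly on the graph of $\partial\phi$. If $\hat\xi\in\partial\phi(\hat y)$, then $\phi(y)\ge\phi(\hat y)+(\hat\xi,y-\hat y)$ and $\phi^*(\xi)\ge(\xi,\hat y)-\phi(\hat y)$. Hence

$$g(y,\xi)\ge(\hat\xi-\xi,y-\hat y).\tag{2.1}$$

For $(u,y)\in X$ we always abbreviate

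$$\xi:=u-y'-\lambda y,\qquad\gamma:=g(y,\xi).$$

By (2.1), the error $e=y-S(u)$ satisfies

$$\tfrac12(\|e\|^2)'+\lambda\|e\|^2\le\gamma\quad\text{a.e.},\qquad e(0)=0.\tag{2.2}$$

Set $\nu=(\lambda^2+\beta)^{1/2}$ and $h(t)=\sinh(\nu t)/\nu$, with $h(t)=t$ if $\nu=0$. Then

$$\omega_*:=1/\sigma=\lambda+h'/h>0\quad\text{on }(0,T].$$

In particular, $\sigma'>0$ and $t\,\omega_*(t)$ is bounded. The solution $p$ of (1.3) exists on $[0,T]$ and is positive on $[0,T)$.

For a locally Lipschitz weight $\omega$ on $(0,T]$, let

$$R(\omega):=\beta+2\lambda\omega-\omega^2-\omega',$$

so that $R(\omega_*)=0$. For Hilbert-valued $w$ and absolutely continuous $z$, expanding the right-hand side gives the a.e. identity

$$\beta\|z\|^2+\|w\|^2-2\omega\,(w-z'-\lambda z,z)=\|w-\omega z\|^2+R(\omega)\|z\|^2+(\omega\|z\|^2)'.\tag{2.3}$$

The choice $\omega=\omega_*$, $z=h$, $w=\omega_*h$ shows that

$$\int_0^t(\beta+\omega_*^2)h^2\,ds=\omega_*(t)h^2(t).\tag{2.4}$$

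Finally, we denote the quadratic part of $F$ by

$$Q(w,z):=\frac12\int_0^T\big(\beta\|z\|^2+\|w\|^2\big)\,dt+\frac\mu2\|z(T)\|^2 .$$

**Lemma 2.1 (Convex weights).** *Let $\omega\in C^1((0,T])$ be positive. Then,*

1. *if $R(\omega)\ge0$, then $\omega\le\omega_*$;*
2. *$E_\omega$ is convex on $X$ for all data if and only if $R(\omega)\ge0$.*

*Proof.* Ad 1. The positive function $\varepsilon=1/\omega$ satisfies $\varepsilon'\ge1-2\lambda\varepsilon-\beta\varepsilon^2$. Comparison on $[s,T]$ gives $\varepsilon(t)\ge\sigma(t-s)$. Let $s\to0$.

Ad 2. Assume $R(\omega)\ge0$. Put $z=y-y_0$ and $w=u-\lambda y_0$, so that $\xi=w-z'-\lambda z$. For $s\in(0,T)$ define

$$E^s:=F+\int_s^T\omega\gamma\,dt+\tfrac12\omega(s)\|z(s)\|^2 .$$

By (2.3),

$$\begin{aligned}E^s={}&\big(F-Q(w,z)\big)+\int_s^T\omega\big(\phi(y)+\phi^*(\xi)-(\xi,y_0)\big)dt+\frac12\int_0^s\big(\beta\|z\|^2+\|w\|^2\big)dt\\&+\frac12\int_s^T\big(\|w-\omega z\|^2+R(\omega)\|z\|^2\big)dt+\frac{\mu+\omega(T)}2\|z(T)\|^2 .\end{aligned}$$

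The first term is affine in $(u,y)$ and the others are convex. By part 1,

$$\omega(s)\|z(s)\|^2\le s\,\omega_*(s)\int_0^s\|z'\|^2dt\to0\quad\text{as }s\to0.\tag{2.5}$$

Thus $E_\omega$ is the pointwise limit of the convex functionals $E^s$.

Conversely, let $R(\omega)<0$ on an open interval $J\subset\subset(0,T)$, and let $0\ne\chi\in C_c^\infty(J)$. Take $H=\mathbb R$, $\phi=I_{[0,\infty)}$, $y_0=1$, $U=L^2(0,T)$, and

$$y=1+r\chi,\qquad u=\lambda-1_J+r\omega\chi .$$

For small $|r|$ we have $y>0$ and $\xi\le0$, so that $\gamma=-\xi y$. By (2.3), $E_\omega(u,y)$ is then a quadratic polynomial in $r$ with leading coefficient $\frac12\int R(\omega)\chi^2dt<0$. ∎

For constant weights the condition reads $1/\varepsilon\le\lambda+\nu$. From now on we write

$$E_*:=E_{\omega_*},\qquad m_*:=\inf_XE_*\le m.$$

The De Giorgi penalization of [17] has no such convex regime. If $\partial\phi$ is single-valued and controls are unconstrained, minimizing it in $u$ returns problem (1.1) with the control cost divided by $1+\varepsilon$.

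## 3. Dilation principle

In this section we show that the penalty in $E_*$ is the cost of steering one additional state variable.

A *dilation* of $\phi$ is a measurable function $\Phi:(0,T)\times H\times\mathbb R^n\to(-\infty,\infty]$, convex and lower semicontinuous in $(y,z)$, such that

$$\Phi(t,y,z)\ge\Phi(t,y,0)=\phi(y).$$

We consider problem (1.1) for $\Phi$, with zero initial value, zero targets, and no control constraint in the new variables. Precisely, a *process* consists of $(u,y)\in X$, $w\in L^2(0,T;\mathbb R^n)$, and $z\in W^{1,1}(0,T;\mathbb R^n)$ such that

$$z(0)=0,\qquad(\xi,\zeta)\in\partial\Phi(t,y,z)\ \text{ a.e.},\qquad\text{where }\zeta:=w-z'-\lambda z .$$

Its cost is $F(u,y)+Q(w,z)$, and $m(\Phi)$ denotes the infimum of the costs. If $\Phi$ is independent of time, processes are the usual $H^1$ solutions, by uniqueness. Taking $z=w=0$ shows that $m(\Phi)\le m$.

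**Theorem 3.1 (Dilation principle).** *For all data,*

$$m_*=\inf\{m(\Phi)\ :\ \Phi\text{ is a dilation of }\phi\}.$$

*More precisely, for every $a>m_*$ there are a dilation $\Psi$ with $n=1$ and a process for $\Psi$ of cost less than $a$, with $z\ge0$ and $\zeta\ge0$.*

*Proof.* Consider a process for a dilation $\Phi$. For a.e. $t$ and all $x\in H$,

$$\phi(x)=\Phi(t,x,0)\ge\Phi(t,y,z)+(\xi,x-y)-\zeta\cdot z\ge\phi(y)+(\xi,x-y)-\zeta\cdot z .$$

Taking the supremum over $x$ gives

$$0\le\gamma\le\zeta\cdot z\quad\text{a.e.}\tag{3.1}$$

In particular, $\frac12(|z|^2)'+\lambda|z|^2\le|w||z|$. Hence $|z(s)|\le c\int_0^s|w|\,dt$, and $\omega_*(s)|z(s)|^2\to0$ as $s\to0$. Integrating (2.3) over $(s,T)$ and letting $s\to0$, we obtain

$$\int_0^T\omega_*\gamma\,dt\le\int_0^T\omega_*\,\zeta\cdot z\,dt\le Q(w,z).$$

Therefore $m_*\le m(\Phi)$.

Now let $(u,y)\in X$ satisfy $E_*(u,y)<a$. Then $\gamma\in L^1(0,T)$. For $\delta>0$ and $t\in(0,T]$ define

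$$z(t):=h(t)\left(\delta+2\int_t^T\frac{\gamma}{h^2}\,ds\right)^{1/2}>0,\qquad w:=\omega_*z .$$

Since $h$ is increasing and $h(0)=0$, dominated convergence shows that $z(0+)=0$. Differentiation gives $z'=(\omega_*-\lambda)z-\gamma/z$, that is,

$$\zeta=\gamma/z\ge0 .$$

By Tonelli's theorem and (2.4),

$$Q(w,z)=\int_0^T\omega_*\gamma\,dt+\frac\delta2\big(\omega_*(T)+\mu\big)h^2(T).\tag{3.2}$$

In particular, $w\in L^2(0,T)$. Moreover, $\int_s^T\zeta\,dt=\int_s^T(w-\lambda z)\,dt-z(T)+z(s)$ stays bounded as $s\to0$. Thus $\zeta\in L^1(0,T)$ and $z\in W^{1,1}(0,T)$.

For a.e. $t$ the number $\phi^*(\xi(t))$ is finite, and we set

$$\Psi(t,x,r):=\max\big\{\phi(x),\ (\xi(t),x)-\phi^*(\xi(t))+\zeta(t)\,r\big\}.$$

At the remaining times we put $\Psi(t,x,r)=\phi(x)$. By the Fenchel inequality, $\Psi$ is a dilation. Since $\zeta z=\gamma$, the two entries of the maximum agree at $(x,r)=(y(t),z(t))$. The second entry is thus an affine minorant of $\Psi(t,\cdot,\cdot)$ touching at that point, and $(\xi,\zeta)\in\partial\Psi(t,y,z)$. We have constructed a process. By (3.2) its cost is $E_*(u,y)+O(\delta)$, which is less than $a$ for small $\delta$. ∎

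## 4. Accuracy

We now compare $m_*$ with $m$. The upper bound comes from an explicit proportional controller.

**Theorem 4.1 (Sharp accuracy).** *Let $U=L^2(0,T;H)$ and $k:=\min\{\beta\sigma,p\}$. Let $\hat y$ solve the state equation with the feedback*

$$\hat u=u_d+k\,(y_d-\hat y).\tag{4.1}$$

*Then*

$$m_*\le m\le F(\hat u,\hat y)\le\kappa\,m_* .$$

*The constant in $m\le\kappa m_*$ cannot be lowered, even for $H=\mathbb R$ and $\phi=I_{[0,\infty)}$.*

*Proof.* We first locate the maximum of $\sigma p$. From (1.3),

$$(\sigma p)'=(p-\beta\sigma)(1+\sigma p).$$

The function $p-\beta\sigma$ is positive at $0$. If $\beta=0$, it never vanishes. If $\beta>0$, its derivative at any zero is $-2\beta\sigma'<0$, so it has at most one zero. Call this zero $t_*$, and set $t_*=T$ if there is none. Then

$$\vartheta:=\kappa-1=\sigma(t_*)p(t_*)>0,$$

and $k=\beta\sigma$ on $(0,t_*)$, while $k=p$ on $(t_*,T)$. Everywhere,

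$$k^2\le\beta\sigma p\le\beta\vartheta .\tag{4.2}$$

Define the continuous weight

$$\omega:=\omega_*\ \text{ on }(0,t_*],\qquad\omega:=p/\vartheta\ \text{ on }[t_*,T].$$

It satisfies $0\le\omega\le\omega_*$ and $\omega(T)=\mu/\vartheta$.

Fix $(u,y)\in X$ and put $e=y-\hat y$, $d=\hat y-y_d$, and $w=u-u_d$. By (2.1),

$$\gamma\ge-(w-e'-\lambda e,e)-k(d,e).$$

Combining this with (2.3), we get

$$\beta\|y-y_d\|^2+\|w\|^2+2\omega\gamma\ge q+(\omega\|e\|^2)',\tag{4.3}$$

where

$$q:=\beta\|d\|^2+2(\beta-\omega k)(d,e)+R(\omega)\|e\|^2 .$$

We claim that

$$q\ge\frac{\beta+k^2}{\kappa}\|d\|^2\quad\text{a.e.}\tag{4.4}$$

On $(0,t_*)$ we have $\omega k=\beta$ and $R(\omega)=0$, so (4.4) follows from (4.2). On $(t_*,T)$, the number $r:=\beta-\omega k=\beta-k^2/\vartheta$ is nonnegative by (4.2), and the equation for $p$ gives $R(\omega)=\kappa r/\vartheta$. Minimizing in $e$ yields

$$q\ge\Big(\beta-\frac{\vartheta r}{\kappa}\Big)\|d\|^2=\frac{\beta+k^2}{\kappa}\|d\|^2 .$$

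At the final time, similarly,

$$\mu\|y(T)-y_T\|^2+\frac\mu\vartheta\|e(T)\|^2\ge\frac\mu\kappa\|\hat y(T)-y_T\|^2.\tag{4.5}$$

Integrate (4.3) over $(s,T)$ and let $s\to0$. The boundary term at $s$ vanishes in the limit as in (2.5). Since $\hat u-u_d=-kd$, estimates (4.4) and (4.5) give

$$E_*(u,y)\ge F(u,y)+\int_0^T\omega\gamma\,dt\ge\frac1\kappa F(\hat u,\hat y).$$

This proves the inequalities. Sharpness is shown in Subsection 4.1. ∎

If $\mu=0$, then $p(t)=\beta\sigma(T-t)$ and $t_*=T/2$. Hence

$$\kappa=1+\frac{\beta}{\big(\lambda+\nu\coth(\nu T/2)\big)^2}<\frac{2\nu}{\nu+\lambda}.$$

The factor is thus bounded independently of the horizon, also for $\lambda<0$. For $\lambda\ge0$ it is less than $2$, however large $\beta$ is.

### 4.1. An example

Let $H=\mathbb R$, $\phi=I_{[0,\infty)}$, $y_0=0$, and $U=L^2(0,T)$. Fix $\tau\in(0,T)$ and positive integers $M\ge e^{|\lambda|T}p(\tau)$ and $l\ge|\lambda|T$. Choose

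$$\begin{aligned}&y_d=0,&&u_d=-M&&\text{on }[0,\tau),\\&y_d=(t/\tau)^l,&&u_d=y_d'+\lambda y_d\ge0&&\text{on }[\tau,T],\end{aligned}\tag{4.6}$$

and $y_T=y_d(T)$. We show that

$$m\ge\frac{p(\tau)}2,\qquad m_*\le\frac{p(\tau)}{2\big(1+\sigma(\tau)p(\tau)\big)}.\tag{4.7}$$

Letting $\tau\to t_*$ then proves that $\kappa$ is sharp.

Let $y=S(u)$ and $v:=y'+\lambda y$. Almost everywhere, $v=u$ on $\{y>0\}$ and $v=0\ge u$ on $\{y=0\}$. Thus $v\le u^+\le(u+M)^2/(4M)$, and

$$\frac12\int_0^\tau(u-u_d)^2dt\ge2Me^{-|\lambda|T}y(\tau)\ge p(\tau)y(\tau).$$

On $(\tau,T)$ put $e=y-y_d$ and $w=e'+\lambda e=v-u_d$. There $|w|\le|u-u_d|$, because $u_d\ge0$. The equation for $p$ gives

$$\beta e^2+w^2=(w+pe)^2-(pe^2)'.\tag{4.8}$$

Hence the cost on $(\tau,T)$, including the terminal term, is at least $\frac12p(\tau)e(\tau)^2$. Altogether,

$$F(u,y)\ge p(\tau)y(\tau)+\tfrac12p(\tau)\big(1-y(\tau)\big)^2\ge\tfrac12p(\tau).$$

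For the second bound in (4.7), let $\rho\in[0,1]$. On $[\tau,T]$ take

$$y=y_d+e,\quad u=u_d-pe,\qquad\text{where }e'+\lambda e=-pe,\quad e(\tau)=\rho-1.\tag{4.9}$$

Since $e\le0$, we have $y'+\lambda y=u\ge0$, and therefore $y\ge0$. Thus (4.9) solves the state equation on $[\tau,T]$. By (4.8) it costs $\frac12p(\tau)(1-\rho)^2$.

On $[0,\tau]$ take $u=-M$. Let $y$ vanish up to a time $\tau'<\tau$ and then grow affinely to $y(\tau)=\rho$. For $\tau'$ close to $\tau$ we have $\xi\le0$ and $\gamma=(M+y'+\lambda y)y$ on $(0,\tau)$. Letting $\tau'\to\tau$, we find

$$m_*\le\frac{\rho^2}{2\sigma(\tau)}+\frac{p(\tau)}2(1-\rho)^2.\tag{4.10}$$

Minimizing in $\rho$ completes the proof of (4.7).

### 4.2. Control constraints

For a general $U$ the feedback (4.1) need not be admissible. Let $p_0$ solve $-p_0'=\beta-2\lambda p_0$ with $p_0(T)=\mu$, and set $\kappa_0:=1+\max\sigma p_0$. Multiplying (2.2) by $p_0$ and integrating, we get

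$$Q(0,y-S(u))\le\int_0^Tp_0\gamma\,dt\le(\kappa_0-1)\int_0^T\omega_*\gamma\,dt .$$

The triangle and Cauchy–Schwarz inequalities then give

$$F(u,S(u))\le\kappa_0E_*(u,y)\qquad\text{for all }(u,y)\in X .$$

Hence $m\le\kappa_0m_*$ for every $U$. This constant is sharp as well. In Subsection 4.1, take $U=\{u_d\}$ and omit the terms $pe$ in (4.9). Then $m=p_0(\tau)/2$, and (4.10) holds with $p_0$ in place of $p$.

## 5. Complexity

By Theorem 3.1, one additional direction can bring the optimal value from $m$ arbitrarily close to $m_*$. We now hide that direction in a polytope, where it is hard to find.

We use the following consequence of the PCP theorem [3] and the parallel repetition theorem [19]. A *Label Cover* instance consists of a bipartite graph, a finite alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of the left endpoint to that of the right one. For every $\delta>0$ there is an alphabet for which it is NP-hard to distinguish the following cases: some labeling satisfies all edges, or no labeling satisfies more than a fraction $\delta^2$ of them.

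The next lemma is a version of the known inapproximability of quadratic and norm maximization over polytopes, see Bellare & Rogaway [4] and Brieden [7]. We include the proof because we need the form $\ell$. Polyhedra are always given by rational linear inequalities.

**Lemma 5.1 (Hidden direction).** *Fix $\delta\in(0,1)$. Given a polytope $K\subset\mathbb R^n$ containing $0$ and a rational linear form $\ell$, it is NP-hard to distinguish between*

- *(Y) there is $v\in K$ with $|v|=\ell(v)=1$ and $v\cdot x\le\ell(x)$ for all $x\in K$;*
- *(N) $|x|\le\delta$ for all $x\in K$.*

*Proof.* By taking disjoint copies, we may assume that the Label Cover instance has $N^2$ edges for an integer $N$. Let $K$ consist of the nonnegative vectors $x=(x_{e,i})$, indexed by edges and labels, such that:

- $\sum_ix_{e,i}\le1/N$ for every edge $e$;
- the vector $x_e=(x_{e,i})_{i\in\Sigma}$ depends only on the left endpoint of $e$;
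- the push-forward of $x_e$ under $\pi_e$ depends only on the right endpoint of $e$.

Set $\ell(x)=N^{-1}\sum_{e,i}x_{e,i}$.

Suppose a labeling satisfies all edges. Let $v_{e,i}=1/N$ if $i$ is the label of the left endpoint of $e$, and $v_{e,i}=0$ otherwise. Then (Y) holds.

Now let $x\in K$ be arbitrary. Label the vertices independently at random, using $Nx_e$ on the left and its push-forward $q_e$ on the right. Any missing mass is assigned arbitrarily. The edge $e$ is satisfied with probability at least $|q_e|^2\ge N^2|x_e|^2$. The expected fraction of satisfied edges is thus at least $|x|^2$. In the second case of Label Cover, this gives (N). ∎

Given a dilation $\Psi$ with $n=1$ and a number $\Lambda>0$, define the dilations

$$\Phi_{K,\ell}(t,y,x):=\Psi(t,y,\ell(x))+I_{\Lambda K}(x).\tag{5.1}$$

**Lemma 5.2 (Transfer).** *Let $a<b<m$. Assume that $\Psi$ admits a process of cost at most $a$ with $0\le z\le\Lambda$ and $\zeta\ge0$. Then, for sufficiently small $\delta$, independent of $K$ and $\ell$,*

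1. *(Y) implies $m(\Phi_{K,\ell})\le a$;*
2. *(N) implies $m(\Phi_{K,\ell})\ge b$.*

*Proof.* Ad 1. Let $(u,y,w,z)$ be the given process. By convexity, $zv\in\Lambda K$. For all $\tilde y\in H$ and $\tilde x\in\Lambda K$,

$$\begin{aligned}\Phi_{K,\ell}(t,\tilde y,\tilde x)&\ge\Psi(t,y,z)+(\xi,\tilde y-y)+\zeta\,(\ell(\tilde x)-z)\\&\ge\Phi_{K,\ell}(t,y,zv)+(\xi,\tilde y-y)+\zeta v\cdot(\tilde x-zv).\end{aligned}$$

Hence $(u,y,wv,zv)$ is a process for $\Phi_{K,\ell}$, and it has the same cost.

Ad 2. Suppose that $(u,y,w,x)$ is a process for $\Phi_{K,\ell}$ of cost less than $b$. Then $|x|\le\Lambda\delta$ and $\int_0^T|w|^2dt\le2b$. By (3.1),

$$\int_0^T\gamma\,dt\le\int_0^T(w-x'-\lambda x)\cdot x\,dt\le\Lambda\delta\sqrt{2bT}+|\lambda|T\Lambda^2\delta^2 .$$

From (2.2) we get $\max_t\|y-S(u)\|^2\le c\delta$, with $c$ independent of $K$ and $\ell$. Consequently,

$$\sqrt m\le\sqrt{F(u,S(u))}\le\sqrt{F(u,y)}+c\sqrt\delta\le\sqrt b+c\sqrt\delta .$$

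For small $\delta$ this contradicts $b<m$. ∎

**Theorem 5.3 (Optimality of $m_*$).** *Fix arbitrary data and numbers $m_*<a<b<m$. There exist $\Psi$ and $\Lambda$ for which the following problem is NP-hard: given $(K,\ell)$, distinguish $m(\Phi_{K,\ell})\le a$ from $m(\Phi_{K,\ell})\ge b$.*

*Proof.* Take $\Psi$ and the process from Theorem 3.1, set $\Lambda=\max z$, and apply Lemmas 5.1 and 5.2. ∎

Here $\Psi$ is fixed and only $(K,\ell)$ is the input. The number $m_*$ is a lower bound for all the values $m(\Phi_{K,\ell})$. Unless $\mathrm P=\mathrm{NP}$, any other lower bound computable in polynomial time is at most $a$ on some instance whose true value is at least $b$.

### 5.1. Polyhedral flows

The potential $\Psi$ in Theorem 5.3 depends on time and need not have a finite description. We close with a class of autonomous, explicitly given problems for which $\kappa$ is the exact threshold.

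Let $T,\lambda,\beta,\mu$ be rational. In a *polyhedral instance*, $H$ is a Euclidean space whose dimension is part of the input, $U=L^2(0,T;H)$, and $\phi=I_C$ for a polyhedron $C$. The vectors $y_0\in C$ and $y_T$ are rational. The targets $y_d,u_d$ are piecewise polynomial, with rational coefficients and breakpoints. The instance is *$L$-bounded* if $|y_0|$, $|y_T|$, and the suprema and total variations of $y_d$ and $u_d$, all in the Euclidean norm, are at most $L$.

**Theorem 5.4 (Polyhedral flows, exact threshold).** *Fix $0<a<b$, and consider the problem of distinguishing $m\le a$ from $m\ge b$ on $L$-bounded polyhedral instances. Then,*

1. *if $b>\kappa a$, it is solvable in polynomial time for every $L$;*
2. *if $b<\kappa a$, it is NP-hard for some $L$.*

*Proof.* Ad 1. By Theorem 4.1, the two cases imply $F(\hat u,\hat y)\le\kappa a$ and $F(\hat u,\hat y)\ge b$, respectively. It suffices to compute $F(\hat u,\hat y)$ to a fixed accuracy. In this part, $c$ depends only on $L,T,\lambda,\beta,\mu$.

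The closed-loop system reads

$$\hat y'+\partial I_C(\hat y)\ni f(t,\hat y):=u_d+k(y_d-\hat y)-\lambda\hat y .$$

Take a uniform partition $(t_j)$ of step $\Delta$, and use the catching-up scheme

$$Y_0=y_0,\qquad Y_{j+1}=\mathrm{proj}_C(Y_j+\Delta f_j).$$

Here $f_j$ is $f(t_j,Y_j)$, with $k(t_j)$ replaced by a rational number at distance at most $\Delta$. Let $Y$ be the piecewise affine interpolant. Since $|\hat y'|\le|f(t,\hat y)|$ and $|Y'|\le|f_j|$, Gronwall's lemma bounds $\hat y$, $Y$, and their derivatives by $c$.

On $(t_j,t_{j+1})$ we have $f_j-Y'\in\partial I_C(Y_{j+1})$ and $|Y_{j+1}-Y|\le c\Delta$. By monotonicity,

$$(|Y-\hat y|^2)'\le c\big(|Y-\hat y|^2+\Delta+V_j\big),$$

where $V_j$ is the variation of the targets on $[t_j,t_{j+1}]$. As $\sum_jV_j\le2L$, we obtain $\max|Y-\hat y|^2\le c\Delta$. A Riemann sum therefore approximates $F(\hat u,\hat y)$ within $c\sqrt\Delta$, and a fixed number of steps suffices. Each step is a rational convex quadratic program, which can be solved exactly in polynomial time [14].

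Ad 2. Choose a rational $\tau\in(0,T)$ with $1+\sigma(\tau)p(\tau)>b/a$. Multiplying $C$, $y_0$, and the targets by a positive rational number multiplies $m$ by its square. We may thus assume that

$$\frac{p(\tau)}{2\big(1+\sigma(\tau)p(\tau)\big)}<a<b<\frac{p(\tau)}2 .$$

Fix a rational $\rho\in(0,1)$ for which the right-hand side of (4.10) is less than $a$. We denote the state of Subsection 4.1 by $r$. The plan is to steer the variable $z$ to the level $\rho$ and, just before time $\tau$, to rotate it into $r$ along a sequence of faces. Auxiliary variables $s_j$ activate these faces at the right times.

*The path.* In the first quadrant of the $(r,z)$-plane, choose rays from the origin with rational directions, at angles $0=\theta_0<\dots<\theta_J=\pi/2$ from the $z$-axis. Let $P_0=(0,\rho)$, and let $P_j$ be the orthogonal projection of $P_{j-1}$ onto the $j$-th ray. These points are rational, and

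$$P_J=(\rho',0),\qquad\rho'=\rho\prod_{j=1}^J\cos(\theta_j-\theta_{j-1}).$$

Thus $\rho'\to\rho$ as the mesh of the angles tends to zero. Write $P_j-P_{j-1}=(A_j,-B_j)$. Then $A_j,B_j\ge0$. By orthogonality, $B_jz-A_jr\ge0$ on the segment $[P_{j-1},P_j]$.

Take a rational $\tau'\in(0,\tau)$, split $[\tau',\tau]$ into $J$ equal intervals $T_1,\dots,T_J$, and put $N=J/(\tau-\tau')$. Let $(\bar r,\bar z)$ be the continuous path which equals $P_0$ before $\tau'$, has velocity $N(A_j,-B_j)$ on $T_j$, and equals $P_J$ after $\tau$. For rational $\eta>0$ set

$$\bar s_j:=\eta^{-1}(B_j\bar z-A_j\bar r)^+,\qquad j=1,\dots,J.$$

These functions are Lipschitz and piecewise affine, with rational coefficients and breakpoints.

*The base problem.* Let $H=\mathbb R\times\mathbb R^J$, with state $(r,s)$, and let $\phi$ be the indicator function of the nonnegative orthant. For $r$ use the initial value and targets of Subsection 4.1. For $s$ use the initial value $\bar s(0)$, the state target $\bar s$, the control target $\bar s'+\lambda\bar s$, and the terminal target $\bar s(T)$. The components decouple, so $m\ge p(\tau)/2>b$ by (4.7).

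*The dilation.* Let $\Psi=I_D$, where

$$D:=\{(r,s,z)\ :\ r\ge0,\ \ s_j\ge0,\ \ B_jz-A_jr\le\eta s_j\ \text{ for }j=1,\dots,J\}.$$

The last constraints are redundant for $z=0$, so $\Psi$ is a dilation of $\phi$.

We define a process with $s=\bar s$ by prescribing the state and an outer normal to $D$ at that state. The control is then given by the equation. Below, $\mathbf e_j$ is the $j$-th coordinate vector of $\mathbb R^J$.

- On $[0,\tau']$, take $r=0$, $z=\rho h/h(\tau')$, and the normal $(-M,0,0)$. The state lies in $D$ because $B_jz\le B_j\rho=\eta\bar s_j$. Only the $z$-component contributes to the cost, which is $\rho^2/(2\sigma(\tau'))$ by (2.4).
- On $T_j$, take $(r,z)=(\bar r,\bar z)$. The state lies in $D$ and $B_jz-A_jr=\eta s_j$, so we may use the normal $N(-A_j,-\eta\mathbf e_j,B_j)$. The controls of $r$ and $z$ are then $\lambda r$ and $\lambda z$. The control of $s$ differs from its target by $-N\eta\mathbf e_j$.
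- On $[\tau,T]$, take $z=0$, the zero normal, and $r$ as in (4.9) with $\rho'$ in place of $\rho$.

This process has $0\le z\le1$ and $\zeta\ge0$. Its cost is at most

$$\frac{\rho^2}{2\sigma(\tau')}+c\,(\tau-\tau')+\frac{\eta^2J^2}{2(\tau-\tau')}+\frac{p(\tau)}2(1-\rho')^2,$$

where $c$ depends only on $M,\lambda,\beta$. Choosing first the rays, then $\tau'$, and then $\eta$, we make this less than $a$.

Lemma 5.2 now applies with $\Lambda=1$. The potential (5.1) is the indicator function of the polyhedron

$$C=\{(r,s,x)\ :\ (r,s,\ell(x))\in D,\ x\in K\},$$

which is computed from $(K,\ell)$ in polynomial time. The initial value and the targets vanish in the variables $x$ and are otherwise independent of $(K,\ell)$. All these instances are hence $L$-bounded for one $L$, and Lemma 5.1 concludes the proof. ∎
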